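\documentclass[10pt,pra,twocolumn]{revtex4}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\id}{\mathbb{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\inp}[2]{\langle#1|#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ps}{P_{\rm succ}}
\newcommand{\Pg}{P_{\rm guess}}

\begin{document}

\title{A birthday argument for weak string erasure with bounded or noisy quantum storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mandayam and Wehner showed that $n$ qudits, each encoded in one of $d+1$ mutually unbiased bases, implement weak string erasure against an adversary with storage $\cN^{\otimes\nu n}$, provided that $\cN$ has the strong-converse property and its classical capacity obeys $C_\cN\cdot\nu<\log(d+1)-1$. For noiseless storage, this covers any rate $\nu<1$ once $d$ is a large enough prime power. We give a short, self-contained proof of this theorem. By drawing independent candidates for Alice's string and replacing the repeated ones, we turn any attack into a random code for the storage channel. The security error is at most the chance of a repetition. No concentration inequality or smooth entropy is needed. We obtain the same min-entropy rate as before, and at a distance $\delta$ from the threshold the error improves to $2^{-\delta n}$, independently of $d$.
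\end{abstract}

\maketitle

\section{Introduction}

In two-party cryptography, Alice and Bob want to carry out a joint task although each suspects the other of cheating. Quantum communication alone does not make general tasks of this kind secure~\cite{lo}. It does suffice if the cheating party's quantum memory is small~\cite{dfss,dfrss} or noisy~\cite{wst,kww} enough. Protocols in these models contain a waiting time $\Delta t$. During this time, an adversary may keep any amount of classical data, but all of his quantum data must pass through a given channel $\cF$. For a protocol that sends $n$ qudits, the main example is $\cF=\cN^{\otimes\nu n}$, where $\cN$ acts on one qudit and $\nu$ is called the \emph{storage rate}. Bounded storage is the case in which $\cN$ is the identity.

K\"onig, Wehner and Wullschleger~\cite{kww} introduced \emph{weak string erasure} (WSE) as the basic primitive of this setting. They implemented it with qubits for channels that have the strong-converse property and a classical capacity with $C_\cN\cdot\nu<1/2$. Using $d+1$ mutually unbiased bases (MUBs) in dimension $d$, Mandayam and Wehner~\cite{mw} relaxed this condition to
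\begin{align}\label{eq:threshold}
C_\cN\cdot\nu<h:=\log(d+1)-1\ .
\end{align}
Since $h/\log d\to1$, their theorem shows that every noiseless storage rate below $1$ can be tolerated in a suitable dimension.

\subsection{Results}

We give an elementary proof of the main theorem of~\cite{mw}, stated there as Theorem~1 and more formally as Theorem~2. The protocol, the security definition and the class of attacks are unchanged. We show that if $\mathbb{C}^d$ has $d+1$ MUBs and $0<\delta<h$, then up to an error
\begin{align}
\eps=2^{-\delta n}\ ,
\end{align}
guessing Alice's string is at least as hard as sending $(h-\delta)n$ random bits through $\cF$. This holds for every $n$ and every storage channel. For channels with the strong-converse property, it gives security under condition~\eqref{eq:threshold}, with the min-entropy rate of~\cite{mw}.

The error exponent in~\cite{mw} is of order $\delta^2/\log^2(d/\delta)$, so that it deteriorates in the high dimensions needed for $\nu$ close to $1$. Ours does not depend on $d$. The classical reduction from WSE to oblivious transfer is a separate theorem of~\cite{mw}, which we neither use nor reprove.

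\subsection{Techniques}

The proof in~\cite{mw} rests on three earlier results. The first is an uncertainty relation for the Shannon entropy of one qudit~\cite{sanchez}. The second lifts it to the smooth min-entropy of $n$ qudits by a martingale argument~\cite{dfrss,schaffner}. The third converts smooth min-entropy into a statement about channel coding, by decomposing a distribution into flat ones~\cite[Lemma~2.2]{kww}.

The closest simplification we know is that of Ng, Berta and Wehner~\cite{nbw}, who obtain good finite-size errors for qubits. They replace the first two results with a R\'enyi uncertainty relation, an induction over the qubits, and a theorem converting R\'enyi entropy into smooth min-entropy. The passage to channel coding is still required afterwards. Another approach uses uncertainty relations with quantum side information~\cite{bfw,dfw}. It needs fully quantum conditional entropies, and yields results that we do not recover, such as security of the BB84 protocol against $n-O(\log^2n)$ stored qubits~\cite{dfw}.

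Our proof constructs the code directly. Given Bob's classical data and the bases, draw $M$ independent candidates for Alice's string. A randomly selected candidate has exactly the distribution of the true string. If the candidates were distinct, guessing the selected one would amount to decoding one of $M$ equally likely messages sent through $\cF$. We therefore make them distinct. Two candidates agree with probability at most $2^{-hn}$, so by a union bound this changes the state by less than $M2^{-hn}$. This one step replaces the concentration argument, the smoothing and the decomposition into flat distributions.

Several of the ideas are borrowed. Viewing an attack as a code is due to~\cite{kww}, as is the simulator we use against a dishonest Alice. The collision bound comes from the fact that $d+1$ MUBs form a $2$-design~\cite{kr}. It was derived in this way for one qudit in~\cite{bw}, and related calculations for $n$ qudits appear in~\cite{bfw,dfw}. It is also well known that a small collision probability implies a large smooth min-entropy~\cite{rw}. Our contribution is the direct passage from collisions to codes, which combines random coding~\cite{shannon} with the familiar comparison of sampling with and without replacement~\cite{freedman}. All facts needed for the theorem are proved below.

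\section{Weak String Erasure}

Weak string erasure gives Alice a random string $X\in\{0,\ldots,d-1\}^n$. Bob obtains a random set of positions $\cI\subseteq[n]:=\{1,\ldots,n\}$ and the substring $X_\cI$. A cheating Alice should learn nothing about $\cI$, and a cheating Bob should be unable to guess all of $X$.

We take logarithms to base $2$ and all Hilbert spaces to be finite-dimensional. We write $\rho\approx_\eps\sigma$ if $\frac12\|\rho-\sigma\|_1\le\eps$. The largest probability of guessing $X$ by a measurement on $B'$ is denoted by $\Pg(X|B')$, and the min-entropy is ${\rm H}_\infty(X|B')=-\log\Pg(X|B')$. Finally, $\Psi(p)$ is the classical state of a random subset of $[n]$ that contains each index independently with probability $p$.

\begin{definition}[Non-uniform WSE~\cite{mw}]\label{def:wse}
A protocol is an $(n,\lambda,\eps,p,d)$--WSE scheme if its output state $\rho$ has the following properties.

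\textbf{Correctness:} For honest parties, Alice outputs a uniform string $X$, and Bob outputs $(\cI,X_\cI)$, where $\cI$ is independent of $X$ and distributed as $\Psi(p)$.

\textbf{Security for Alice:} For honest Alice and any Bob with output $B'$, there is a state $\sigma_{XB'}\approx_\eps\rho_{XB'}$ with ${\rm H}_\infty(X|B')_\sigma\ge\lambda n$.

\textbf{Security for Bob:} For honest Bob with output $B$ and any Alice with output $A'$, there is a state $\sigma_{A'\hat X\cI}=\sigma_{A'\hat X}\otimes\Psi(p)$, with $\hat X\in\{0,\ldots,d-1\}^n$, such that $\rho_{A'B}=\sigma_{A'(\cI\hat X_\cI)}$.
\end{definition}

The quality of the storage is measured by its ability to carry $r\ge0$ classical bits, that is, $M=\lceil2^r\rceil$ messages:
\begin{align}\label{eq:psucc}
\Ps^\cF(r):=\max\ \frac1M\sum_{j=1}^M\tr\big[D_j\,\cF(\zeta_j)\big]\ .
\end{align}
The maximum is over states $\zeta_j$ and operators $D_j\ge0$ with $\sum_jD_j\le\id$. Demanding $\sum_jD_j=\id$ gives the same value, as any remainder can be added to $D_1$. A channel $\cN$ has the \emph{strong-converse property}~\cite{kw,kww} if for each $R>C_\cN$ there is a $\gamma^\cN(R)>0$ such that
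\begin{align}\label{eq:sc}
\Ps^{\cN^{\otimes m}}(mR)\le2^{-m\gamma^\cN(R)}
\end{align}
for all sufficiently large $m$. As in~\cite{mw}, the notation $\cN^{\otimes\nu n}$ presumes that $\nu n$ is an integer.

\subsection{Protocol}

Fix $d+1$ orthonormal bases of $\mathbb{C}^d$ that are mutually unbiased, meaning that $|\inp uv|^2=1/d$ for vectors from different bases. Such bases exist whenever $d$ is a prime power~\cite{wf}. For $x\in\{0,\ldots,d-1\}^n$ and $\theta\in\{0,\ldots,d\}^n$, let $\Pi^\theta_x$ project onto the product state whose $i$-th factor is vector $x_i$ of basis $\theta_i$.

\medskip
\noindent\textbf{Protocol 1: Non-uniform WSE}~\cite{mw}
\begin{enumerate}
\item \textbf{Alice:} Draws $X$ and $\Theta$ uniformly and independently, and sends the state $\Pi^\Theta_X$.
\item \textbf{Bob:} Draws a uniform basis string $\tilde\Theta$ and measures qudit $i$ in basis $\tilde\Theta_i$, with outcome $\tilde X_i$.
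\item \textbf{Alice:} After the waiting time $\Delta t$, announces $\Theta$ and outputs $X$.
\item \textbf{Bob:} Outputs $\cI=\{i:\Theta_i=\tilde\Theta_i\}$ and $\tilde X_\cI$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose that $d\ge2$ and that $\mathbb{C}^d$ has $d+1$ MUBs. Let $h=\log(d+1)-1$ and $0<\delta<h$.
\begin{enumerate}
\item[(i)] For every $n\ge1$ and every channel $\cF$ describing Bob's storage, Protocol~1 is an $(n,\lambda,2^{-\delta n},1/(d+1),d)$--WSE scheme with
\begin{align}\label{eq:general}
\lambda=-\frac1n\log\Ps^\cF\big((h-\delta)n\big)\ .
\end{align}
\item[(ii)] Let $\cF=\cN^{\otimes\nu n}$ with $\nu>0$, where $\cN$ has the strong-converse property and $C_\cN\cdot\nu<h$. If $\delta<h-C_\cN\cdot\nu$ and $n$ is sufficiently large, the same conclusion holds with
\begin{align}
\lambda=\nu\cdot\gamma^\cN\!\left(\frac{h-\delta}{\nu}\right)>0\ .
\end{align}
\end{enumerate}
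\end{theorem}

Appendix~\ref{app:compare} checks that these parameters are at least as good as those of~\cite{mw}. Part~(ii) is part~(i) combined with~\eqref{eq:sc} for $m=\nu n$ and $R=(h-\delta)/\nu$.

For bounded storage, $\tr(D_j\zeta_j)\le\tr D_j$ shows that $\Ps^\cF(r)\le d^{\nu n}2^{-r}$. Part~(i) then gives the rate $\lambda=h-\delta-\nu\log d$, which is positive for small $\delta$ whenever
\begin{align}
\nu<\frac{\log(d+1)-1}{\log d}\ .
\end{align}
Any given $\nu<1$ satisfies this for $d=2^s$ with an integer $s\ge1/(1-\nu)$.

It remains to prove part~(i). Correctness is immediate: the events $\tilde\Theta_i=\Theta_i$ have probability $1/(d+1)$, they are independent of each other and of $X$, and each implies $\tilde X_i=X_i$.

\subsection{Security against dishonest Bob}

We begin with the only property of the bases that we need. If two copies of a state are measured with the same random basis string, the outcomes rarely agree.

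\begin{lemma}\label{lem:collision}
Every state $\omega$ of $n$ qudits satisfies
\begin{align}
\frac1{(d+1)^n}\sum_{\theta,x}\big[\tr(\omega\,\Pi^\theta_x)\big]^2\le\left(\frac2{d+1}\right)^n=2^{-hn}\ .
\end{align}
\end{lemma}

\begin{proof}
Let $T=\sum_u\proj u\otimes\proj u$, where $u$ runs over all $N=d(d+1)$ basis vectors. Let $S$ project onto the symmetric subspace of $\mathbb{C}^d\otimes\mathbb{C}^d$. Then $\tr S=N/2$ and $\tr(TS)=\tr T=N$. Unbiasedness gives
\begin{align*}
\tr T^2=\sum_{u,v}|\inp uv|^4=N\,(1+d^2\cdot d^{-2})=2N\ .
\end{align*}
Hence $\tr[(T-2S)^2]=2N-4N+2N=0$, and $T=2S$. Pairing the $i$-th qudits of two copies of $\omega$, we get
\[
\sum_{\theta,x}\big[\tr(\omega\,\Pi^\theta_x)\big]^2=\tr\big[(\omega\otimes\omega)\,T^{\otimes n}\big]\le2^n\ .\qedhere
\]
\end{proof}

\emph{The real state.}
Before the waiting time, Bob turns the $n$ qudits into a classical value $K$ and an input to his storage. The most general such operation is a family of completely positive maps $\cE_k$ whose sum preserves the trace. Define $E_k\ge0$ by $\tr\cE_k(\cdot)=\tr(E_k\,\cdot)$, and omit any $k$ with $E_k=0$. Then
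\begin{align*}
\Pr[X=x,\Theta=\theta,K=k]=\frac{\tr(E_k\Pi^\theta_x)}{d^n(d+1)^n}\ .
\end{align*}
Since $\sum_x\Pi^\theta_x=\id$, the string $\Theta$ is uniform given $K$, and
\begin{align}\label{eq:posterior}
\Pr[X=x\,|\,\theta,k]=\tr(\omega_k\Pi^\theta_x)\ ,\qquad\omega_k:=\frac{E_k}{\tr E_k}\ .
\end{align}
Let $\zeta_{x\theta k}$ be the state that Bob stores, namely $\cE_k(\Pi^\theta_x)$ normalized, or an arbitrary state if this operator is zero. For any random string $W$ distributed jointly with $(\Theta,K)$, put
\begin{align*}
\rho[W]:=\Ex\Big[\,\proj W\otimes\underbrace{\proj{\Theta K}\otimes\cF(\zeta_{W\Theta K})}_{B'}\,\Big]\ .
\end{align*}
After the bases are announced, the real state is $\rho[X]$. We may ignore any later processing by Bob, which increases neither trace distances nor guessing probabilities.

\emph{The ideal state.}
Let $M=\lceil2^{(h-\delta)n}\rceil$, and note that $M\le d^n$ because $2^h\le d$. Given $(\Theta,K)$, draw strings $Y_1,\ldots,Y_M$ independently from the distribution~\eqref{eq:posterior}. Go through this list, and replace each entry that repeats an earlier one by the lexicographically first string not currently in the list. Since $M\le d^n$, such a string always exists. This produces \emph{distinct} strings $Z_1,\ldots,Z_M$.

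Let $J\in[M]$ be uniform and independent of everything else. The triples $(Y_J,\Theta,K)$ and $(X,\Theta,K)$ have the same distribution, so $\rho[X]=\rho[Y_J]$. We define
\begin{align}
\sigma_{XB'}:=\rho[Z_J]\ .
\end{align}

\emph{The two states are close.}
For $i\ne j$, apply Lemma~\ref{lem:collision} to each $\omega_k$ and average over $K$. This gives $\Pr[Y_i=Y_j]\le2^{-hn}$. Entry $j$ is replaced only if it equals one of its $j-1$ predecessors. By convexity of the trace norm and a union bound,
\begin{align}
\tfrac12\big\|\rho[Y_J]-\rho[Z_J]\big\|_1&\le\Pr[Y_J\ne Z_J]\nonumber\\
&\le\frac{M-1}2\,2^{-hn}\le2^{-\delta n}\ .\label{eq:birthday}
\end{align}

\emph{The ideal string is hard to guess.}
A guessing strategy consists of a measurement $\{D^{\theta k}_x\}_x$ on the storage output for each $(\theta,k)$. On $\sigma$, it succeeds with probability
\begin{align}
\Ex\Bigg[\frac1M\sum_{j=1}^M\tr\big[D^{\Theta K}_{Z_j}\,\cF(\zeta_{Z_j\Theta K})\big]\Bigg]\ .
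\end{align}
Fix the values of $\Theta,K,Z_1,\ldots,Z_M$. As the $Z_j$ are distinct, $\sum_jD^{\Theta K}_{Z_j}\le\id$. The expression inside the expectation is thus one of those over which~\eqref{eq:psucc} is maximized, and
\begin{align}
\Pg(X|B')_\sigma\le\Ps^\cF\big((h-\delta)n\big)\ .
\end{align}
Together with~\eqref{eq:birthday}, this is security for Alice with the rate~\eqref{eq:general}.

\subsection{Security against dishonest Alice}

Here we follow the simulation argument of~\cite{kww}. Bob sends no messages, and his measurement commutes with everything Alice does to her own systems. We may therefore postpone it until she has finished. At that point there is some joint state of her output $A'$, her announcement $\Theta$ and Bob's $n$ qudits. The string $\tilde\Theta$ is uniform and independent of all of these.

To define the ideal state, measure each qudit $i$ in the \emph{announced} basis $\Theta_i$, and call the resulting string $\hat X$. As before, let $\cI=\{i:\Theta_i=\tilde\Theta_i\}$. This measurement does not involve $\tilde\Theta$, and $\cI$ has distribution $\Psi(1/(d+1))$ for every value of $\Theta$. Hence
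\begin{align}
\sigma_{A'\hat X\cI}=\sigma_{A'\hat X}\otimes\Psi\big(1/(d+1)\big)\ .
\end{align}
Now fix $\Theta$ and $\tilde\Theta$. The real and ideal experiments measure the qudits in $\cI$ in the same bases. The outcomes on the other qudits are discarded, which in either experiment amounts to tracing these qudits out. Therefore $\rho_{A'B}=\sigma_{A'(\cI\hat X_\cI)}$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Oblivious transfer}

Building on~\cite{kww}, Mandayam and Wehner give a classical protocol that obtains randomized oblivious transfer from one instance of non-uniform WSE~\cite[Theorem~3]{mw}. It uses interactive hashing, min-entropy sampling and privacy amplification, and we have not simplified it. The only hypothesis that their reduction places on the quantum protocol is Definition~\ref{def:wse}. Theorem~\ref{thm:main} can therefore be used there in place of the original analysis, with the same $\lambda$ and a smaller $\eps$.

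\section{Conclusion}

For weak string erasure with $d+1$ MUBs, security against a dishonest receiver follows from the identity $T=2S$ and a union bound. The ideal state is explicit: it is a mixture of codes for the storage channel, obtained from the real state by removing repeated codewords.

The argument requires a bound on the collision probability, whereas the method of~\cite{mw} can start from any Shannon uncertainty relation. Nothing is lost for the theorem proved here, since both approaches give the constant $\log(d+1)-1$. For other encodings there can be a gap. With the two BB84 bases, the state $\ket0^{\otimes n}$ has collision probability $(3/4)^n$, so our union bound cannot reach a threshold above $\log(4/3)$, compared with $1/2$ in~\cite{kww}. It would be interesting to have an equally short proof of that threshold.

\appendix

\section{Comparison of parameters}\label{app:compare}

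\emph{Range of $\delta$.}
The two parts of~\cite[Theorem~2]{mw} are stated for $0<\delta<1/2$ and $0<\delta<1/2-C_\cN\cdot\nu$, respectively. Our ranges contain these, because $h\ge\log(3/2)>1/2$. The second printed interval is empty if $C_\cN\cdot\nu\ge1/2$, while ours is nonempty throughout the region~\eqref{eq:threshold}.

\emph{Min-entropy rate.}
The rate in part~(ii) is identical to that of~\cite{mw}. The rate in part~(i) is stated there as a limit, with the logarithm omitted in the statement but present in the proof. Equation~\eqref{eq:general} gives it for each $n$.

\emph{Error.}
The error in~\cite{mw} is $2e^{-fn}$, where
\begin{align}
f=\frac{\delta^2}{512\,L^2}\ ,\qquad L=\log\frac{4d(d+1)}{\delta}\ .
\end{align}
Since $\delta<h<d$, we have $L>\log(4(d+1))>\max\{1,\delta\}$. Thus $f<\delta/512<\delta\ln2$, and $2^{-\delta n}<2e^{-fn}$ for all $n$.

\emph{Rounding.}
For non-integer $r$, one may prefer to define~\eqref{eq:psucc} with $2^{\lceil r\rceil}$ messages. The proof then applies for $n\ge3$ with $M=2^{\lceil(h-\delta)n\rceil}$. Indeed, $M<2\cdot2^{(h-\delta)n}$ suffices for~\eqref{eq:birthday}, and $M<2(3d/4)^n<d^n$.

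\begin{thebibliography}{99}

\bibitem{lo} H.-K.~Lo, \emph{Insecurity of quantum secure computations}, Phys. Rev. A \textbf{56}, 1154 (1997).

\bibitem{dfss} I.~Damg{\aa}rd, S.~Fehr, L.~Salvail and C.~Schaffner, \emph{Cryptography in the bounded quantum-storage model}, Proc. IEEE FOCS (2005), arXiv:quant-ph/0508222.

\bibitem{dfrss} I.~Damg{\aa}rd, S.~Fehr, R.~Renner, L.~Salvail and C.~Schaffner, \emph{A tight high-order entropic quantum uncertainty relation with applications}, Proc. CRYPTO (2007).

\bibitem{wst} S.~Wehner, C.~Schaffner and B.~Terhal, \emph{Cryptography from noisy storage}, Phys. Rev. Lett. \textbf{100}, 220502 (2008).

\bibitem{kww} R.~K\"onig, S.~Wehner and J.~Wullschleger, \emph{Unconditional security from noisy quantum storage}, IEEE Trans. Inf. Theory \textbf{58}, 1962 (2012), arXiv:0906.1030.

\bibitem{mw} P.~Mandayam and S.~Wehner, \emph{Achieving the physical limits of the bounded-storage model}, arXiv:1009.1596 (2010).

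\bibitem{sanchez} J.~S\'anchez, \emph{Entropic uncertainty and certainty relations for complementary observables}, Phys. Lett. A \textbf{173}, 233 (1993).

\bibitem{schaffner} C.~Schaffner, \emph{Cryptography in the bounded-quantum-storage model}, Ph.D. thesis, University of Aarhus (2007), arXiv:0709.0289.

\bibitem{nbw} N.~H.~Y.~Ng, M.~Berta and S.~Wehner, \emph{A min-entropy uncertainty relation for finite size cryptography}, Phys. Rev. A \textbf{86}, 042315 (2012), arXiv:1205.0842.

\bibitem{bfw} M.~Berta, O.~Fawzi and S.~Wehner, \emph{Quantum to classical randomness extractors}, IEEE Trans. Inf. Theory \textbf{60}, 1168 (2014), arXiv:1111.2026.

\bibitem{dfw} F.~Dupuis, O.~Fawzi and S.~Wehner, \emph{Entanglement sampling and applications}, IEEE Trans. Inf. Theory \textbf{61}, 1093 (2015), arXiv:1305.1316.

\bibitem{kr} A.~Klappenecker and M.~R\"otteler, \emph{Mutually unbiased bases are complex projective 2-designs}, Proc. IEEE ISIT (2005), arXiv:quant-ph/0502031.

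\bibitem{bw} M.~A.~Ballester and S.~Wehner, \emph{Entropic uncertainty relations and locking: tight bounds for mutually unbiased bases}, Phys. Rev. A \textbf{75}, 022319 (2007), arXiv:quant-ph/0606244.

\bibitem{rw} R.~Renner and S.~Wolf, \emph{Smooth R\'enyi entropy and applications}, Proc. IEEE ISIT (2004).

\bibitem{shannon} C.~E.~Shannon, \emph{A mathematical theory of communication}, Bell Syst. Tech. J. \textbf{27}, 379 (1948).

\bibitem{freedman} D.~Freedman, \emph{A remark on the difference between sampling with and without replacement}, J. Am. Stat. Assoc. \textbf{72}, 681 (1977).

\bibitem{kw} R.~K\"onig and S.~Wehner, \emph{A strong converse for classical channel coding using entangled inputs}, Phys. Rev. Lett. \textbf{103}, 070504 (2009).

\bibitem{wf} W.~K.~Wootters and B.~D.~Fields, \emph{Optimal state-determination by mutually unbiased measurements}, Ann. Phys. \textbf{191}, 363 (1989).

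\end{thebibliography}

\end{document}
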